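# The topological type of the family of enlargements of a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Svaiter proved that the closed enlargements, in Svaiter's sense, of a maximal monotone operator on a real Banach space are in bijection with its convex representations. We show that this bijection is a homeomorphism for the Attouch–Wets topology, and we identify the resulting space. For every such operator it is a point, the Hilbert cube, or an infinite-dimensional Hilbert space, and all of these occur. When it is not a point, a total boundedness condition on the duality pairing decides between the other two cases. For operators on separable reflexive spaces there are exactly four types, and weakly convergent sequences distinguish the three nontrivial ones. For operators on Hilbert spaces, the closed additive enlargements and the self-conjugate representations each form a space homeomorphic to the whole family.

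**keywords:** maximal monotone operators, enlargements, convex functions, Attouch–Wets topology, Hilbert cube.

**Mathematics Subject Classification (2020):** 47H05, 54B20, 57N20.

## 1 Introduction and Motivation

A maximal monotone operator usually has many convex representations. Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximal monotone. Following Fitzpatrick [14], consider the family $\mathcal H(T)$ of lower semicontinuous (l.s.c.) convex functions on $X\times X^*$ which majorize the duality product and agree with it on the graph of $T$. For a subdifferential $T=\partial f$, one such function is $f(x)+f^*(v)$, and it encodes the $\varepsilon$-subdifferential of $f$. For any $T$, the smallest such function encodes the enlargement
$$T^\varepsilon(x)=\{v\in X^*\mid \langle x-y,v-u\rangle\ge-\varepsilon\ \text{ whenever } u\in T(y)\}.$$

Both enlargements belong to a family introduced by Svaiter [19]. The main theorem of Burachik and Svaiter [12, Theorem 3.6] is a bijection between $\mathcal H(T)$ and the set $\mathbb E_c(T)$ of closed members of that family. They also described the smallest and largest elements $\varphi$ and $\sigma$ of $\mathcal H(T)$, and showed that a conjugation $\mathcal J$ maps $\mathcal H(T)$ into itself.

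Our purpose is to strengthen this theorem to a classification. Give both families the Attouch–Wets (bounded Hausdorff) topology. The bijection is easily seen to be a homeomorphism. Theorem 5.6 shows, with no further assumption on $X$ or $T$, that the common space is homeomorphic to

- a point, if $\varphi=\sigma$;
- the Hilbert cube $Q=[0,1]^{\mathbb N}$, if $\varphi\ne\sigma$ and a total boundedness condition (C) holds;
- the Hilbert space $\ell^2(\kappa)$ for some infinite cardinal $\kappa$, in all other cases.

We give a formula for $\kappa$ and show that every infinite cardinal occurs. The type reflects analytic properties of $T$. For example, if $T$ is bounded and linear, the three cases occur when its symmetric part is zero, compact and nonzero, and noncompact, respectively.

Since [12], the bijection has been extended to positive sets by Boţ and Csetnek [9], and additive enlargements have been studied in [11]. Penot and Zălinescu [17] used convergence of representations to study convergence of operators. Svaiter [20] proved that $\mathcal J$ has a fixed point in $\mathcal H(T)$ and raised the question of its uniqueness. Explicit fixed points were constructed in [5], and examples of nonuniqueness were given in [6]. Armeniakos and Daniilidis [1] studied when $\mathcal H(T)$ is a singleton, for 3-monotone operators and subdifferentials. We add nothing on which operators satisfy $\varphi=\sigma$. Our concern is the remaining operators, for which we know of no earlier determination of the topological type. When $X$ is a Hilbert space, we also show that the set of fixed points of $\mathcal J$ is homeomorphic to all of $\mathcal H(T)$.

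The closest topological results concern hyperspaces. Sakai and Yaguchi [18] proved that the nonempty closed convex subsets of a normed space form an absolute retract in the Attouch–Wets topology. The closed convex subsets of $\mathbb R^n$, $n\ge2$, which contain the origin form a Hilbert cube [15]. Banakh, Hetman and Sakai [3] classified the components of the hyperspace of closed convex sets for the Hausdorff metric, using the fact that each component is a convex subset of a Banach space. We have a convex model of $\mathcal H(T)$ only when $X$ is a Hilbert space. In general we verify Toruńczyk's criteria directly, adapting perturbation arguments developed for convex sets in [13, 4, 2].

Section 2 fixes notation and lists the results we quote. In Section 3 we show that $\mathcal H(T)$ is a complete absolute retract. Section 4 determines when it is compact and computes its density. The classification is proved in Section 5. Section 6 treats reflexive spaces, linear operators and subdifferentials, and Section 7 treats the fixed points of $\mathcal J$.

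## 2 Basic definitions and Preliminary Results

Throughout, $X$ is a real Banach space and $T:X\rightrightarrows X^*$ is maximal monotone, with graph $G(T)$. Put $Z=X\times X^*$ with norm $(\|x\|^2+\|v\|^2)^{1/2}$. Put $W=Z\times\mathbb R$ with the maximum norm, and let $U$ be its closed unit ball. Define
$$\pi(x,v)=\langle x,v\rangle,\qquad \Phi((x,v),(y,u))=\langle x,u\rangle+\langle y,v\rangle .$$
For a function $h$ on $Z$, its Fenchel conjugate $h^*$ is defined on $Z^*$, and $\mathcal Jh(w)=\sup_z\{\Phi(z,w)-h(z)\}$ is defined on $Z$.

**Definition 2.1** *The family $\mathbb E_c(T)$ consists of the multifunctions $E:\mathbb R_+\times X\rightrightarrows X^*$ with the following properties.*

1. *$T(x)\subseteq E(\varepsilon,x)\subseteq E(\varepsilon',x)$ for $0\le\varepsilon\le\varepsilon'$.*
2. *The set $\tilde G(E)=\{(x,v,\varepsilon)\mid v\in E(\varepsilon,x)\}$ is closed in $W$.*
3. *If $(x,v,\varepsilon)=\sum p_i(x_i,v_i,\varepsilon_i)$ is a convex combination of points of $\tilde G(E)$, then $\big(x,v,\varepsilon+\sum p_i\langle x_i-x,v_i-v\rangle\big)\in\tilde G(E)$.*

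Such an $E$ is *additive* if $\langle x_1-x_2,v_1-v_2\rangle\ge-\varepsilon_1-\varepsilon_2$ whenever $v_i\in E(\varepsilon_i,x_i)$. Let $\Psi(z,t)=(z,t+\pi(z))$, and let $\Lambda_E$ be the function with epigraph $\Psi(\tilde G(E))$.

**Theorem 2.2** ([12, Sections 3–5]) *The map $E\mapsto\Lambda_E$ is a bijection of $\mathbb E_c(T)$ onto $\mathcal H(T)$. The family $\mathcal H(T)$ consists of the l.s.c. convex functions $h$ with $\varphi\le h\le\sigma$, where*
$$\sigma=\operatorname{cl}\operatorname{conv}(\pi+\delta_{G(T)}),\qquad \varphi=\mathcal J\sigma=\sup_{w\in G(T)}\{\Phi(\cdot,w)-\pi(w)\}.$$
*It is invariant under $\mathcal J$, and $E$ is additive if and only if $\mathcal J\Lambda_E\le\Lambda_E$.*

Here $\delta_A$ is the indicator function of $A$, and closures refer to the norm topology. Through epigraphs, $\mathcal H(T)$ is the set of all closed convex sets between $\operatorname{Epi}\sigma$ and $\operatorname{Epi}\varphi$.

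Translating $G(T)$ by $-z_0$ replaces each $h$ by $h(\cdot+z_0)-\Phi(\cdot,z_0)-\pi(z_0)$. This operation commutes with $\mathcal J$ and acts on epigraphs by an affine homeomorphism of $W$. We therefore assume from now on that $0\in T(0)$. Then every $h\in\mathcal H(T)$ satisfies $h\ge0$, $h(0)=0$, $h^*\ge0$ and $h^*(0)=0$.

For nonempty closed sets $C,D\subseteq W$, let $d_H(C,D)$ be their Hausdorff distance, and let
$$d_r(C,D)=\max\Big\{\sup_{w\in C\cap rU}\operatorname{dist}(w,D),\ \sup_{w\in D\cap rU}\operatorname{dist}(w,C)\Big\},$$
with $\sup\emptyset=0$. The *Attouch–Wets topology* is the metrizable topology in which $C_j\to C$ if and only if $d_r(C_j,C)\to0$ for every $r>0$. Equivalently, the distance functions converge uniformly on bounded sets. As $W$ is complete, any such limit of distance functions is again a distance function [7, Section 3.1]. We apply these notions to enlargements through $\tilde G(E)$, and to functions through their epigraphs.

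A subset of a metric space is *$\delta$-separated* if its distinct points are more than $\delta$ apart. It is *separated* if this holds for some $\delta>0$. The density $\operatorname{dens}M$ of a metric space which is not totally bounded is the supremum of the cardinalities of its separated subsets. An indexed family of sets is *discrete* if each point has a neighborhood meeting at most one member. We write $I=[0,1]$, and AR stands for absolute retract for metrizable spaces.

**Theorem 2.3** (Toruńczyk [21, 22]; see also [4]) *Let $M$ be a completely metrizable AR. All maps below are continuous.*

1. *Suppose that $M$ is compact and that, for each $m$, any two maps $I^m\to M$ can be uniformly approximated by maps with disjoint images. Then $M$ is homeomorphic to $Q$.*
2. *Suppose that $\kappa=\operatorname{dens}M$ is infinite and that the following hold for every open cover $\mathcal U$ of $M$.*
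   - *(a) There are maps $f_n:M\to M$, $n\in\mathbb N$, which are $\mathcal U$-close to the identity and whose images form a locally finite family.*
   - *(b) For each $m$, any maps $u_\nu:I^m\to M$, $\nu<\kappa$, are $\mathcal U$-close to maps whose images form a discrete family.*

   *Then $M$ is homeomorphic to $\ell^2(\kappa)$.*

**Theorem 2.4** (Keller, see [8]; Banakh and Cauty [2, Theorem 3]) *Let $M$ be a closed convex subset of a Fréchet space. If $M$ is compact and infinite-dimensional, it is homeomorphic to $Q$. If $M$ is not locally compact, it is homeomorphic to $\ell^2(\operatorname{dens}M)$.*

## 3 Enlargements and convex functions as topological spaces

For $h,k\in\mathcal H(T)$ define
$$\rho(h,k)=\sup_{w\in W}\frac{|\operatorname{dist}(w,\operatorname{Epi}h)-\operatorname{dist}(w,\operatorname{Epi}k)|}{(1+\|w\|)^2}.$$
Both epigraphs contain $0$. Hence both distances are at most $\|w\|$, and for $\|w\|\le r/2$ they are unchanged if the epigraphs are intersected with $rU$. This gives
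$$d_r\le(1+r)^2\rho,\qquad \rho\le\max\{d_r,2/r\},\qquad \rho\le d_H. \tag{1}$$
So $\rho$ induces the Attouch–Wets topology. It is the metric we use on $\mathcal H(T)$.

**Proposition 3.1** *The space $\mathcal H(T)$ is complete, and $E\mapsto\Lambda_E$ is a homeomorphism.*

*Proof.* Along a Cauchy sequence, the distance functions converge uniformly on bounded sets to the distance function of a closed set $D$. This limit is convex and lies between the distance functions of $\operatorname{Epi}\varphi$ and $\operatorname{Epi}\sigma$. Hence $D$ is convex and $\operatorname{Epi}\sigma\subseteq D\subseteq\operatorname{Epi}\varphi$.

The maps $\Psi$ and $\Psi^{-1}$ are Lipschitz on bounded sets. So for each $r$ there are $r'$ and $L$ such that $d_r(\Psi C,\Psi D)\le L\,d_{r'}(C,D)$ whenever $d_{r'}(C,D)<1$. The same holds for $\Psi^{-1}$. $\square$

Let $\mathcal H_b=\{h\in\mathcal H(T)\mid d_H(h,\sigma)<\infty\}$, with the metric $d_H$. Denote by $(1-t)h\oplus tk$ the function whose epigraph is the closure of $(1-t)\operatorname{Epi}h+t\operatorname{Epi}k$. Support functions identify $\mathcal H_b$, with these combinations, affinely and isometrically with a convex subset of a Banach space [3, Propositions 2.1 and 4.1]. Convexity in $\mathcal H_b$ always refers to this structure. For each $g\in\operatorname{dom}\sigma^*$, the map $h\mapsto h^*(g)$ is finite and affine on $\mathcal H_b$.

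Let $P\subseteq W$ be nonempty and bounded, and put
$$P^*(g)=\sup\{g(z)-t\mid (z,t)\in P\},\qquad g\in Z^*.$$
If $P\subseteq\operatorname{Epi}\varphi$, let $[P]\in\mathcal H_b$ be the function with epigraph $\operatorname{cl}\operatorname{conv}(\operatorname{Epi}\sigma\cup P)$. Then
$$[P]^*=\max\{\sigma^*,P^*\},\qquad d_H([P],[P'])\le d_H(P,P'). \tag{2}$$
For $h\in\mathcal H(T)$ and $r>0$ define the truncations
$$P_r(h)=\operatorname{Epi}h\cap rU,\qquad h^r=P_r(h)^*,\qquad \tau_rh=[P_r(h)].$$
A point of an epigraph with norm at most $r+d$ can be scaled into $rU$, within that epigraph, by moving it at most $d$. With (1), this yields
$$d_H(P_r(h),P_{r'}(k))\le2(1+r)^2\rho(h,k)+|r-r'|. \tag{3}$$
In particular, $(h,r)\mapsto\tau_rh$ is continuous into $\mathcal H_b$. Since $P_r(\tau_rh)=P_r(h)\subseteq rU$, we also have
$$\rho(\tau_rh,h)\le2/r,\qquad d_H(\tau_rh,\sigma)\le r. \tag{4}$$

**Proposition 3.2** *The space $\mathcal H(T)$ is an AR.*

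*Proof.* Let $A$ be a nonempty closed subset of a metric space $(Y,d)$, and let $f:A\to\mathcal H(T)$ be continuous. By Dugundji's extension theorem [8], the map $(y,r)\mapsto\tau_rf(y)$ extends to a continuous map $\hat f:Y\times[1,\infty)\to\mathcal H_b$.

Let $\Omega$ be the set of $(y,r)$ for which some $y'\in A$ satisfies
$$d(y,y')<1/r,\qquad \rho(\hat f(y,r),f(y'))<3/r.$$
This set is open, and it contains $A\times[1,\infty)$ by (4). The function $b(y)=\sup\{1/r\mid(y,r)\notin\Omega\}$ vanishes on $A$. It is upper semicontinuous, by compactness of the intervals $[1,r]$. The Katětov–Tong insertion theorem gives a continuous function $b_1$ between $b$ and the l.s.c. function equal to $0$ on $A$ and $1$ elsewhere.

Put $t=\min\{1,b_1+\operatorname{dist}(\cdot,A)\}$, and define $f(y)=\hat f(y,1/t(y))$ for $y\notin A$. If such points $y$ tend to $y_0\in A$, then $t(y)\to0$ and eventually $t(y)>b(y)$. So $(y,1/t(y))\in\Omega$, which gives $f(y)\to f(y_0)$. The extension is therefore continuous. $\square$

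Distinct elements of $\mathcal H(T)$ can be told apart by slopes which support $\sigma$ in a bounded region. Define
$$\Gamma_s=\{g\in Z^*\mid\|g\|\le s,\ \sigma^*(g)\le s\},\qquad \Gamma_s^0=\{g\in\Gamma_s\mid\sigma^s(g)=\sigma^*(g)\}.$$

**Lemma 3.3** *For each $\delta\in(0,1]$ there are integers $s\ge r\ge1$ with the following property. If $h,k\in\mathcal H(T)$ and $\rho(h,k)>\delta$, then, after exchanging $h$ and $k$ if necessary, some $g\in\Gamma_s^0$ satisfies*
$$h^r(g)\ge\max\{\sigma^*(g),k^r(g)\}+\delta/2.$$

*Proof.* Take an integer $r\ge2/\delta$, and put $L=(r+1)/\delta$ and $\eta=\delta/(12r)$. By (1), we may assume that some $(z,t)\in P_r(h)$ has distance greater than $\delta$ from $\operatorname{Epi}k$. Then $k(y)\ge t+\delta$ for $\|y-z\|\le\delta$. Since $k\ge0$, the $L$-Lipschitz convex function $\inf_y\{k(y)+L\|\cdot-y\|\}$ is at least $t+\delta$ at $z$. This function minorizes $k$, so any of its subgradients $g_1$ at $z$ satisfies
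$$\|g_1\|\le L,\qquad \sigma^*(g_1)\le k^*(g_1)\le g_1(z)-t-\delta\le Lr. \tag{5}$$

The l.s.c. convex function $\sigma-g_1+2\eta\|\cdot\|$ is bounded below. By the Brøndsted–Rockafellar theorem [10], it has a subgradient $e$ with $\|e\|\le\eta$ at some point $y$. By the sum rule, there is $j\in\partial\|\cdot\|(y)$ with $g:=g_1+e-2\eta j\in\partial\sigma(y)$. Thus $\|g-g_1\|\le3\eta$, and
$$0\le\sigma^*(g)=g(y)-\sigma(y)\le\sigma^*(g_1)-\eta\|y\|.$$
It follows that $\|y\|\le Lr/\eta$ and $0\le\sigma(y)\le g(y)\le(L+3\eta)Lr/\eta$. Hence $g\in\Gamma_s^0$ for any integer $s\ge(L+3\eta)Lr/\eta$.

Finally, $3\eta r=\delta/4$, so (5) gives
$$h^r(g)\ge k^*(g_1)+\tfrac34\delta,\qquad k^r(g)\le k^*(g_1)+\tfrac14\delta,\qquad \sigma^*(g)\le k^*(g_1).\qquad\square$$

## 4 Preliminary study of the size of $\mathcal H(T)$

For $n\in\mathbb N$ let $K_n=\{z\in Z\mid\|z\|\le n,\ \varphi(z)\le n\}$, and let
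$$\mathcal C_n=\{P^*|_{\Gamma_n}\mid\emptyset\ne P\subseteq K_n\times[-n,n]\}\subseteq\ell^\infty(\Gamma_n).$$

**Definition 4.1** *The operator $T$ satisfies condition* (C) *if each $K_n$ is totally bounded for the seminorm $z\mapsto\sup_{g\in\Gamma_n}|g(z)|$.*

Assume in this section that $\varphi\ne\sigma$. We shall place a small copy of $\mathcal C_n$ in the gap between these two functions. Choose $z_0$ with $\varphi(z_0)<\sigma(z_0)$. By the Fenchel–Moreau theorem there is $g_0\in Z^*$ with
$$0\le\varphi(z_0)+\sigma^*(g_0)<g_0(z_0)=:c.$$
Write $c=a_0+b_0$ with $a_0>\varphi(z_0)$ and $b_0>\sigma^*(g_0)$. Fix an integer $n\ge\max\{c,\|z_0\|,\|g_0\|\}$, so that $z_0\in K_n$ and $g_0\in\Gamma_n$. For $\theta\in(0,1)$ put
$$\begin{aligned}
\alpha(z,t)&=\big((1-\theta)z_0+\theta z,\ (1-\theta)^2a_0+\theta(1-\theta)g_0(z)+\theta^2t\big),\\
\beta(g,t')&=\big((1-\theta)g_0+\theta g,\ (1-\theta)^2b_0+\theta(1-\theta)g(z_0)+\theta^2t'\big).
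\end{aligned}$$
Let $\Delta((z,t),(g,t'))=g(z)-t-t'$. Expanding, we find
$$\Delta(\alpha(w),\beta(w'))=\theta^2\Delta(w,w'). \tag{6}$$

For nonempty $P\subseteq K_n\times[-n,n]$ let $P^\sharp=\{(g,P^*(g))\mid g\in\Gamma_n\}$. These sets are uniformly bounded. As $\theta\to0$, the sets $\alpha(P)$ and $\beta(P^\sharp)$ shrink to $(z_0,a_0)$ and $(g_0,b_0)$, uniformly in $P$. On their first components, convexity gives $\varphi\le\varphi(z_0)+\theta n$ and $\sigma^*\le\sigma^*(g_0)+\theta n$, respectively. We fix $\theta$ so small that
$$\alpha(P)\subseteq\operatorname{Epi}\varphi,\qquad\beta(P^\sharp)\subseteq\operatorname{Epi}\sigma^*\qquad\text{for all such }P. \tag{7}$$
Say that $h\in\mathcal H(T)$ *carries* $P$ if $\alpha(P)\subseteq\operatorname{Epi}h$ and $\beta(P^\sharp)\subseteq\operatorname{Epi}h^*$.

**Lemma 4.2** *With these choices, the following hold.*

1. *The function $[\alpha(P)]$ carries $P$.*
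2. *There is a constant $M$ such that $\sup_{\Gamma_n}|P_1^*-P_2^*|\le M\rho(h_1,h_2)$ whenever $h_i$ carries $P_i$ for $i=1,2$.*
3. *For each $m$ there is a $d_H$-continuous family of sets $P_\xi\subseteq K_n\times[-n,n]$, $\xi\in I^m$, such that $\xi\mapsto P_\xi^*|_{\Gamma_n}$ is injective.*

*Proof.* We have $\Delta\le0$ on $P\times P^\sharp$, hence on $\alpha(P)\times\beta(P^\sharp)$ by (6). Item 1 now follows from (2) and (7).

For item 2, take $R$ with $\alpha(K_n\times[-n,n])\subseteq RU$. Let $w\in P_1$ and $w'=(g,P_2^*(g))\in P_2^\sharp$. The function $\Delta(\cdot,\beta(w'))$ is $(n+1)$-Lipschitz and nonpositive on $\operatorname{Epi}h_2$. Since $\alpha(w)\in P_R(h_1)$, identity (6) gives
$$\theta^2\Delta(w,w')\le(n+1)\,d_R(h_1,h_2).$$
The supremum of $\Delta(w,w')$ over $w\in P_1$ is $P_1^*(g)-P_2^*(g)$. Symmetry and (1) complete the proof of item 2.

For item 3, put $t_i=i/m$ and
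$$P_\xi=\big\{\big(t_iz_0,\ \tfrac c2(t_i^2-\xi_i/m^2)\big)\mid1\le i\le m\big\}.$$
Then $t_jg_0\in\Gamma_n$, and
$$P_\xi^*(t_jg_0)=\tfrac c2\max_i\big\{t_j^2-(t_i-t_j)^2+\xi_i/m^2\big\}=\tfrac c2\big(t_j^2+\xi_j/m^2\big).\qquad\square$$

**Proposition 4.3** *Suppose that $\varphi\ne\sigma$, and let $\lambda$ be an infinite cardinal. Then $\mathcal H(T)$ has a separated subset of cardinality $\lambda$ if and only if some $\mathcal C_n$ has one. Consequently, $\mathcal H(T)$ is compact if and only if* (C) *holds. If* (C) *fails, then $\operatorname{dens}\mathcal H(T)=\sup_n\operatorname{dens}\mathcal C_n$.*

*Proof.* By Lemma 3.3, the map $h\mapsto h^r|_{\Gamma_s}$ sends a $\delta$-separated set injectively onto a separated subset of $\mathcal C_s$. Conversely, a separated subset of $\mathcal C_n$ gives one of the same cardinality for every larger $n$. Items 1 and 2 of Lemma 4.2 transfer it to $\mathcal H(T)$.

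Since $\mathcal H(T)$ is complete, it remains to check that (C) is equivalent to total boundedness of every $\mathcal C_n$. One implication follows by taking $P=\{(z,0)\}$. For the other, (C) provides a finite $\varepsilon$-net of $K_n\times[-n,n]$ for the seminorm $\sup_{g\in\Gamma_n}|g(z)|+|t|$. Replacing $P$ by the net points within $\varepsilon$ of $P$ changes $P^*$ by at most $\varepsilon$ on $\Gamma_n$. $\square$

## 5 The topological type of $\mathcal H(T)$

**Proposition 5.1** *If $\varphi\ne\sigma$ and $\mathcal H(T)$ is compact, then $\mathcal H(T)$ is homeomorphic to $Q$.*

*Proof.* By Lemma 4.2, the map $\xi\mapsto[\alpha(P_\xi)]$ embeds $I^m$ in $\mathcal H_b$ for every $m$. So the convex set $\mathcal H_b$ is infinite-dimensional.

Let $u_1,u_2:I^m\to\mathcal H(T)$ be continuous. By (4), they are approximated by the maps $\tau_r\circ u_i$ into $\mathcal H_b$. These in turn are approximated by piecewise affine maps $\tilde u_i$ into the convex hull of a finite set $A\subseteq\mathcal H_b$. Take $k\in\mathcal H_b$ outside the affine hull of $A$. For small $t>0$, the map $(1-t)\tilde u_2\oplus tk$ is close to $\tilde u_2$, and its image misses that of $\tilde u_1$. Apply Proposition 3.2 and Theorem 2.3. $\square$

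For the noncompact case we need perturbations whose effect survives Attouch–Wets limits. Fix $\delta\in(0,1]$, an infinite $\delta$-separated set $S\subseteq\mathcal H(T)$, and a continuous function $\varepsilon:\mathcal H(T)\to(0,1]$. Take $r,s$ from Lemma 3.3. Let $V=\ell^\infty(\Gamma_s^0)$, and define maps into $V$ by
$$\Theta h=h^*|_{\Gamma_s^0}\quad(h\in\mathcal H_b),\qquad\Theta_Rh=h^R|_{\Gamma_s^0}\quad(h\in\mathcal H(T)).$$
The map $\Theta$ is affine, and (3) gives
$$\|\Theta_Rh-\Theta_{R'}k\|\le(s+1)\big(2(1+R)^2\rho(h,k)+|R-R'|\big). \tag{8}$$
By (2) and Lemma 3.3, the vectors $\Theta\tau_rk$, $k\in S$, are bounded and at least $\delta/2$ apart. Therefore:

(∗) For each compact $C\subseteq V$, only finitely many $k\in S$ satisfy $\operatorname{dist}(\Theta\tau_rk,C)\le\delta/6$.

Let $\mathcal Y\subseteq\mathcal H_b$ be the convex hull of $\tau_r(S)$. For $h\in\mathcal H(T)$ and $y\in\mathcal Y$ put
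$$R(h)=s+\frac8{\varepsilon(h)},\qquad\mu(h)=\frac{\varepsilon(h)}{8R(h)},\qquad F(h,y)=(1-\mu(h))\,\tau_{R(h)}h\oplus\mu(h)\,y.$$
The map $a(h)=(1-\mu(h))\Theta_{R(h)}h$ is continuous by (8).

**Lemma 5.2** *The map $F$ is continuous and has the following properties.*

1. *$\rho(F(h,y),h)\le\varepsilon(h)/2$.*
2. *$\Theta_RF(h,y)=a(h)+\mu(h)\Theta y$ for every $R\ge R(h)$.*
3. *If $F(h_j,y_j)$ converges in $\mathcal H(T)$, then $\sup_jR(h_j)<\infty$ and $\inf_j\mu(h_j)>0$.*

*Proof.* Continuity follows from (2) and (3). By (4),
$$\rho(F(h,y),h)\le2/R(h)+\mu(h)(R(h)+r)\le\varepsilon(h)/2.$$

Let $R\ge s$. On $\mathcal H_b$, the map $\Theta_R$ is pointwise concave and is majorized by the affine map $\Theta$. Hence the set where they agree is convex. This set contains $\tau_{R'}k$ for all $k\in\mathcal H(T)$ and $R'\le R$. Indeed, $P_R(\tau_{R'}k)$ contains $P_s(\sigma)\cup P_{R'}(k)$, and on $\Gamma_s^0$ we have
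$$(\tau_{R'}k)^*=\max\{\sigma^s,k^{R'}\}.$$
For $R'\ge s$ this maximum equals $k^{R'}$. Item 2 now follows because $\Theta$ is affine.

Suppose that $F(h_j,y_j)\to h$ and that $\varepsilon(h_j)\to0$ along a subsequence. By item 1, $h_j\to h$ along that subsequence, so $\varepsilon(h)=0$. This is impossible. Hence $\inf_j\varepsilon(h_j)>0$, which gives item 3. $\square$

**Lemma 5.3** *There are continuous maps $f_n:\mathcal H(T)\to\mathcal H(T)$, $n\ge1$, such that $\rho(f_n(h),h)\le\varepsilon(h)/2$ for all $h$, and whose images form a locally finite family.*

*Proof.* Put $d=\delta/6$ and $V_0=\{0\}$. Using (∗) and the boundedness of $\Theta\tau_r(S)$, choose inductively $y_i\in\tau_r(S)$ with
$$\operatorname{dist}(\Theta y_i,V_{i-1})\ge d,\qquad V_i=\operatorname{span}\{\Theta y_1,\dots,\Theta y_i\}.$$
Define a path $\gamma:[1,\infty)\to\mathcal Y$ by $\gamma(i+t)=(1-t)y_i\oplus ty_{i+1}$ for $t\in[0,1]$. With $M=\sup_i\|\Theta y_i\|$, we have
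$$\operatorname{dist}(\Theta\gamma(i+t),V_{i-1})\ge\max\{td,\ (1-t)d-tM\}\ge\frac{d^2}{2d+M}=:d'. \tag{9}$$

Let $V_\infty$ be the closure of $\bigcup_iV_i$. By the Bartle–Graves theorem [8], the quotient map $q:V\to V/V_\infty$ has a continuous right inverse $\zeta$. The continuous map $\Pi v=v-\zeta(qv)$ takes values in $V_\infty$. It satisfies $\Pi(v+v')=\Pi v+v'$ for $v'\in V_\infty$.

The open sets $O_i=\{h\mid\operatorname{dist}(\Pi a(h),V_i)<d'\mu(h)/2\}$, $i\ge1$, increase and cover $\mathcal H(T)$. Take a locally finite partition of unity $(\psi_i)$ subordinate to them, and put $N=\sum_ii\psi_i$. Then $h\in O_i$ whenever $i\ge N(h)$. Define
$$f_n(h)=F\big(h,\gamma(N(h)+n+1)\big).$$
The integer part $i$ of $N(h)+n+1$ satisfies $i-1\ge\max\{n,N(h)\}$. So Lemma 5.2 and (9) give
$$\operatorname{dist}(\Pi\Theta_Rf_n(h),V_n)\ge d'\mu(h)/2\qquad\text{for }R\ge R(h). \tag{10}$$

If the images were not locally finite, we would have $f_{n_j}(h_j)\to h$ with $n_j\to\infty$. By Lemma 5.2, inequality (10) holds for all $j$ with a single $R$, and its right side stays away from $0$. But $\Pi\Theta_Rf_{n_j}(h_j)\to\Pi\Theta_Rh\in V_\infty$, so its left side tends to $0$. This is a contradiction. $\square$

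**Lemma 5.4** *Let $C\subseteq\mathcal H(T)$ be compact, and let $D$ be a union of fewer than $|S|$ compact subsets of $\mathcal H(T)$. Then there is $y\in\mathcal Y$ such that*
$$\rho(F(h,y),k)\ge\frac{\delta\,\mu(h)}{12(s+1)(1+R(h))^2}\qquad\text{for all }h\in C,\ k\in D.$$

*Proof.* For each of the compact sets $D'$ making up $D$, the set
$$\big\{(\Theta_{R(h)}k-a(h))/\mu(h)\mid h\in C,\ k\in D'\big\}$$
is compact by (8). By (∗), fewer than $|S|$ of the vectors in $\Theta\tau_r(S)$ lie within $\delta/6$ of one of these sets. Choose $y\in\tau_r(S)$ such that $\Theta y$ is not one of them. Lemma 5.2 gives
$$\|\Theta_{R(h)}F(h,y)-\Theta_{R(h)}k\|\ge\mu(h)\delta/6,$$
and (8) yields the claim. $\square$

**Proposition 5.5** *If $\mathcal H(T)$ is not compact, then it is homeomorphic to $\ell^2(\kappa)$, where $\kappa=\operatorname{dens}\mathcal H(T)$.*

*Proof.* The space is a complete AR, so we check conditions (a) and (b) of Theorem 2.3. Given an open cover, choose a 1-Lipschitz function $\varepsilon:\mathcal H(T)\to(0,1]$ such that, for each $h$, the closed ball of radius $\varepsilon(h)$ about $h$ lies in a member of the cover.

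Let $S_n$ be a maximal $1/n$-separated set. The space is not totally bounded, so $S_n$ is infinite for all $n\ge n_0$, say, and $\kappa=\sup_{n\ge n_0}|S_n|$. Lemma 5.3, applied to $S_{n_0}$ and $\varepsilon$, provides maps $f_n$ as required in (a).

For $n\ge n_0$, let $F_n$ be the map $F$ built from $\delta=1/n$, the set $S_n$ and the function $\varepsilon/(2n)$. Let $u_\nu:I^m\to\mathcal H(T)$, $\nu<\kappa$, be continuous. For each $\nu$ choose $n(\nu)\ge n_0$ with $\nu<|S_{n(\nu)}|$. By transfinite recursion define
$$\tilde u_\nu(\xi)=F_{n(\nu)}\big(f_{n(\nu)}(u_\nu(\xi)),\,y_\nu\big),$$
where $y_\nu$ is given by Lemma 5.4 for
$$C=f_{n(\nu)}(u_\nu(I^m)),\qquad D=\bigcup_{\nu'<\nu}\tilde u_{\nu'}(I^m).$$
As $\varepsilon$ is 1-Lipschitz, $\rho(\tilde u_\nu(\xi),u_\nu(\xi))\le(\frac12+\frac38)\,\varepsilon(u_\nu(\xi))$. So the new maps are close to the old ones with respect to the cover.

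Suppose that their images do not form a discrete family. Then there are indices $\nu_j'<\nu_j$ and points $\xi_j,\xi_j'$ such that $\tilde u_{\nu_j}(\xi_j)$ and $\tilde u_{\nu_j'}(\xi_j')$ have a common limit $h$. Put $h_j=f_{n(\nu_j)}(u_{\nu_j}(\xi_j))$. Then
$$\rho(h_j,\tilde u_{\nu_j}(\xi_j))\le\frac1{4n(\nu_j)}.$$
If $n(\nu_j)$ were unbounded, the images of the $f_n$ would fail to be locally finite at $h$. So we may assume that $n(\nu_j)$ is constant. By item 3 of Lemma 5.2, the lower bound of Lemma 5.4 at the points $h_j$ then stays away from $0$. This contradicts the common limit, and (b) is proved. $\square$

Propositions 3.1, 4.3, 5.1 and 5.5 together give the main result.

**Theorem 5.6** *Let $T$ be a maximal monotone operator on a real Banach space, translated so that $0\in T(0)$. The map $E\mapsto\Lambda_E$ is a homeomorphism of $\mathbb E_c(T)$ onto $\mathcal H(T)$ for the Attouch–Wets topologies. These spaces are*

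1. *a single point, if $\varphi=\sigma$;*
2. *homeomorphic to $Q$, if $\varphi\ne\sigma$ and* (C) *holds;*
3. *homeomorphic to $\ell^2(\kappa)$ with $\kappa=\sup_n\operatorname{dens}\mathcal C_n\ge\aleph_0$, if $\varphi\ne\sigma$ and* (C) *fails.*

Condition (C) always holds when $X$ is finite-dimensional. In that case the family is a point or a Hilbert cube.

## 6 Features of particular spaces and operators

Suppose first that $X$ is reflexive. We identify $Z^*$ isometrically with $Z$ through $w\mapsto\Phi(\cdot,w)$. Then $h^*=\mathcal Jh$, and $\Gamma_n=K_n$ is weakly compact.

Call a sequence $z_j=(x_j,v_j)$ *admissible* if it converges weakly and $v_j\in T^\varepsilon(x_j)$ for some fixed $\varepsilon$. The graph of $T^\varepsilon$ is $\{\varphi\le\pi+\varepsilon\}$. So the admissible sequences are the weakly convergent sequences contained in some $K_n$. We write $\mathfrak c$ for the cardinality of the continuum.

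**Lemma 6.1** *Let $X\ne\{0\}$ be reflexive. If $\Phi$ is weakly upper semicontinuous on $K_n\times K_n$, then $\operatorname{dens}\mathcal C_n\le\operatorname{dens}X$.*

*Proof.* Replacing $P$ by its weak closure does not change $P^*$. Thus $P^*|_{K_n}$ is the supremum, over a compact set, of a jointly upper semicontinuous function, and so it is weakly upper semicontinuous. As a supremum of continuous affine functions it is also weakly l.s.c. Hence $\mathcal C_n$ lies in the space of weakly continuous functions on $K_n$. By the Stone–Weierstrass theorem, that space has density at most $\operatorname{dens}Z^*=\operatorname{dens}X$. $\square$

**Theorem 6.2** *Let $X$ be reflexive and $\varphi\ne\sigma$.*

1. *$\mathcal H(T)$ is homeomorphic to $Q$ if and only if $\langle x_j-x,v_j-v\rangle\to0$ for every admissible sequence $(x_j,v_j)\rightharpoonup(x,v)$.*
2. *Suppose that this fails and that $X$ is separable. If*
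$$\limsup_j\Phi(z_j-z,w_j-w)\le0 \tag{11}$$
*for all admissible sequences $z_j\rightharpoonup z$ and $w_j\rightharpoonup w$, then $\mathcal H(T)$ is homeomorphic to $\ell^2$. Otherwise it is homeomorphic to $\ell^2(\mathfrak c)$.*

*Proof.* Assume (C), and let $z_j\rightharpoonup z$ in $K_n$. The functions $\Phi(z_j-z,\cdot)$ tend to $0$ pointwise on $K_n$ and form a totally bounded set. So they tend to $0$ uniformly, and $\pi(z_j-z)\to0$.

Conversely, assume the sequential condition, and let $z_j\rightharpoonup z$ and $w_j\rightharpoonup w$ in $K_n$. Applying the condition to $z_j$, $w_j$ and $(z_j+w_j)/2$ gives $\Phi(z_j-z,w_j-w)\to0$, and hence $\Phi(z_j-z,w_j)\to0$. Since $K_n$ is weakly sequentially compact, it follows that $\sup_{w'\in K_n}|\Phi(z_j-z,w')|\to0$. Thus every sequence in $K_n$ has a subsequence converging for this seminorm, and (C) holds. This proves item 1.

If $X$ is separable, then $K_n$ is weakly metrizable. Condition (11) then says that $\Phi$ is weakly upper semicontinuous on each $K_n\times K_n$, and Lemma 6.1 gives $\kappa=\aleph_0$.

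If (11) fails, weak convergence lets us pass to subsequences such that, for some $d>0$,
$$\Phi(z_j-z,w_j-w)\ge2d,\qquad|\Phi(z_i-z,w_j-w)|\le d\quad(i\ne j).$$
For nonempty $A\subseteq\mathbb N$ let $P_A=\{(z_i,\Phi(z_i,w))\mid i\in A\}$. Then
$$P_A^*(w_j)=\Phi(z,w_j-w)+\sup_{i\in A}\Phi(z_i-z,w_j-w).$$
For large $n$, these functions give $\mathfrak c$ elements of $\mathcal C_n$ which are at least $d$ apart. So $\kappa\ge\mathfrak c$. Equality holds because the separable space $W$ has only $\mathfrak c$ closed subsets. $\square$

**Example 6.3** *Every infinite cardinal $\kappa$ occurs in Theorem 5.6.* Let $X=\mathbb R\times\ell^2(\kappa)$, and let $C$ be the cone of nonnegative vectors of $\ell^2(\kappa)$. Let $T$ be the subdifferential of $(a,x)\mapsto a^2/2+\delta_C(x)$. Then
$$\varphi(a,x;b,v)=(a+b)^2/4+\delta_C(x)+\delta_{-C}(v),$$
whereas $\sigma=+\infty$ when $a\ne b$. So $\varphi\ne\sigma$.

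On $C\times(-C)$ the inner product is the infimum of its finite partial sums, so it is weakly upper semicontinuous. Lemma 6.1 therefore gives $\operatorname{dens}\mathcal C_n\le\kappa$. On the other hand, the points $z_i=(0,e_i;0,0)$ and $w_i=(0,0;0,-e_i)$ lie in $K_1$. They satisfy $\Phi(z_i,w_i)=-1$ and $\Phi(z_i,w_j)=0$ for $i\ne j$, so $\operatorname{dens}\mathcal C_1\ge\kappa$. Hence $\mathcal H(T)$ is homeomorphic to $\ell^2(\kappa)$.

We now return to an arbitrary Banach space. Call a multifunction *compact* if it maps bounded sets to relatively norm compact sets.

**Lemma 6.4** *Suppose that $T=L+T_0$, where $L$ is bounded and linear with $\langle x,Lx\rangle=0$ for all $x$, and $T_0$ is compact with domain $X$. Then* (C) *holds.*

*Proof.* The automorphism $(x,v)\mapsto(x,v-Lx)$ of $Z$ preserves $\pi$, so we may assume that $L=0$. Let $(u,\xi)\in\Gamma_n\subseteq X^*\times X^{**}$. The bound on $\sigma^*(u,\xi)$ gives
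$$\langle\xi-y,v-u\rangle\le n+n^2\qquad\text{for all }(y,v)\in G(T).$$
Given $R>0$, let $C$ be the closed convex hull of the image under $T$ of the ball of radius $R+n$. This set is compact. By Goldstine's theorem there is $x\in X$ with $\|x\|\le n$ and $|\langle\xi-x,v-u\rangle|\le1$ for all $v\in C$.

For $\|e\|\le1$, take $y=x+Re$ and $v\in T(y)\subseteq C$. We obtain $R\langle e,u-v\rangle\le n^2+n+1$. Weak-star separation gives $\operatorname{dist}(u,C)\le(n^2+n+1)/R$. As $R$ is arbitrary, the projection $D_n$ of $\Gamma_n$ on $X^*$ is totally bounded.

If $(x,v)\in K_n$, then $(v,x)\in\Gamma_n$, so $v\in D_n$. Hence $K_n$ is totally bounded for the seminorm $\sup_{u\in D_n}|\langle x,u\rangle|+n\|v\|$. This seminorm majorizes the one in (C). $\square$

**Corollary 6.5** *Let $X$ be a real Banach space.*

1. *Let $T:X\to X^*$ be bounded, linear and monotone, with symmetric part $T_s$. Then $\mathcal H(T)$ is a point if $T_s=0$. It is homeomorphic to $Q$ if $T_s$ is compact and nonzero, and to an infinite-dimensional Hilbert space if $T_s$ is not compact.*
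2. *Let $f:X\to\mathbb R$ be convex and bounded on bounded sets, and suppose that $\mathcal H(\partial f)$ is not a point. Then $\mathcal H(\partial f)$ is homeomorphic to $Q$ if and only if $\partial f$ is compact.*

*Proof.* In item 1, if $T_s=0$ then $\varphi=\delta_{G(T)}=\sigma$. If $T_sx\ne0$, then at the point $(x,Tx-2T_sx)$ we have $\varphi=0$ and $\sigma=+\infty$. Compactness of $T_s$ implies (C) by Lemma 6.4. Conversely, for large $n$ and all $x,y$ in the unit ball, $(x,Tx)\in K_n$ and $(Ty,y)\in\Gamma_n$. Their pairing is $2\langle y,T_sx\rangle$, so (C) implies that $T_s$ is compact.

In item 2, sufficiency again follows from Lemma 6.4. For necessity, normalize so that $f(0)=0=\min f$, and recall that $\varphi(x,v)\le f(x)+f^*(v)$. Let $B\subseteq X$ be bounded. The set $\partial f(B)$ is bounded, and $f^*$ is bounded on it. Hence, for large $n$, we have $\{0\}\times\partial f(B)\subseteq K_n$, and $(0,y)\in\Gamma_n$ for all $y$ in the unit ball of $X$. So (C) implies that $\partial f(B)$ is totally bounded in norm. $\square$

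All four types thus occur on a separable infinite-dimensional Hilbert space. The zero operator gives a point, a nonzero compact positive self-adjoint operator gives $Q$, and Example 6.3 gives $\ell^2$. The identity gives $\ell^2(\mathfrak c)$, since $z_j=w_j=(e_j,e_j)$ violates (11).

## 7 Fixed points of $\mathcal J$ in Hilbert spaces

Define
$$\mathcal H_a(T)=\{h\in\mathcal H(T)\mid\mathcal Jh\le h\},\qquad\mathcal H_s(T)=\{h\in\mathcal H(T)\mid\mathcal Jh=h\}.$$
The first set corresponds to the closed additive enlargements. The second corresponds to the maximal ones among them [20, Theorem 2.4].

In this section $X=X^*$ is a Hilbert space, and we keep the identification $h^*=\mathcal Jh$. Let $\mathcal F$ be the Fréchet space of continuous functions on $Z$ which are bounded on bounded sets, with the topology of uniform convergence on bounded sets.

**Lemma 7.1** *The spaces $\mathcal H_a(T)$ and $\mathcal H_s(T)$ are homeomorphic to bounded closed convex subsets of $\mathcal F$. There is a continuous map $\mathcal A:\mathcal H_a(T)\to\mathcal H_s(T)$ with $\mathcal Ah\le h$.*

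*Proof.* Let $\omega=\frac12\|\cdot\|^2$, and consider the Moreau envelope
$$e_h=\inf_y\{h(y)+\omega(\cdot-y)\}=\mathcal J(\mathcal Jh+\omega).$$
By Moreau [16], the envelopes of proper l.s.c. convex functions are exactly the continuous functions $e$ such that $e$ and $\omega-e$ are convex. His decomposition theorem gives
$$e_{\mathcal Jh}(x,v)=\omega(x,v)-e_h(v,x). \tag{12}$$
Also, $h\le k$ if and only if $e_h\le e_k$. So $h\mapsto e_h$ maps $\mathcal H(T)$ bijectively onto the closed convex set
$$\mathcal M=\{e\in\mathcal F\mid e\text{ and }\omega-e\text{ are convex},\ e_\varphi\le e\le e_\sigma\}.$$

The members of $\mathcal M$ satisfy $0\le e\le\omega$. Hence $\mathcal M$ is bounded and equi-Lipschitz on bounded sets, and its topology agrees with the Attouch–Wets topology. Conjugation is an Attouch–Wets homeomorphism [7, Section 7.2]. So is addition of $\omega$, by the argument of Proposition 3.1. Thus $h\mapsto e_h$ is a homeomorphism.

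By (12), $\mathcal J$ becomes a continuous affine involution of $\mathcal M$. The images of $\mathcal H_a(T)$ and $\mathcal H_s(T)$ are therefore closed and convex. Finally, define $\mathcal Ah$ by $e_{\mathcal Ah}=\frac12(e_h+e_{\mathcal Jh})$. This is a fixed point of $\mathcal J$, and it lies below $h$ when $\mathcal Jh\le h$. $\square$

The function $\mathcal Ah$ is the proximal average of $h$ and $\mathcal Jh$. Its use for producing fixed points of $\mathcal J$ is due to Bauschke and Wang [5].

**Theorem 7.2** *If $T$ is maximal monotone on a Hilbert space, then $\mathcal H_a(T)$ and $\mathcal H_s(T)$ are both homeomorphic to $\mathcal H(T)$.*

*Proof.* If $\varphi=\sigma$, the three sets coincide. Otherwise we use the construction of Section 4, where now $\Delta$ is symmetric and $\sigma^*=\varphi$. By (7) we may define
$$h_P=[\alpha(P)\cup\beta(P^\sharp)].$$

We claim that $h_P\in\mathcal H_a(T)$ for all $P$ if $\theta$ is small enough. This amounts to $\Delta\le0$ on $\operatorname{Epi}h_P\times\operatorname{Epi}h_P$. The inequality holds on $\operatorname{Epi}\sigma\times\operatorname{Epi}\varphi$ because $\varphi=\mathcal J\sigma$. It holds on $\alpha(P)\times\beta(P^\sharp)$ by (6). For small $\theta$ it holds on $\alpha(P)\times\alpha(P)$, because
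$$\Delta((z_0,a_0),(z_0,a_0))=2(\pi(z_0)-a_0)<0.$$
In the same way it holds on $\beta(P^\sharp)\times\beta(P^\sharp)$. As $\Delta$ is continuous and affine in each variable, the inequality passes to the closed convex hull. The claim follows.

The function $\mathcal Ah_P$ is self-conjugate and lies below $h_P$, so it carries $P$. It depends continuously on $P$ for $d_H$. By Lemma 4.2, $\mathcal H_s(T)$ contains a copy of $I^m$ for every $m$. By the same lemma and Proposition 4.3, it has separated subsets of every infinite cardinality for which $\mathcal H(T)$ has one. Both statements then also hold for $\mathcal H_a(T)$.

If $\mathcal H(T)$ is compact, the two convex sets of Lemma 7.1 are compact and infinite-dimensional. Otherwise they are noncompact and have the same density as $\mathcal H(T)$. They are then not locally compact, since every neighborhood of a point in a bounded closed convex set contains a closed homothetic copy of that set. In either case, Theorems 2.4 and 5.6 give the conclusion. $\square$

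**Remark 7.3** The Hilbert structure enters through Lemma 7.1. We have not proved Theorem 7.2 for other Banach spaces.
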